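# The Width a GNN Needs to Learn a Rule, on Every Knowledge Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) for knowledge graph (KG) reasoning can learn tree-shaped rules, and labeling entities lets them learn some cyclic rules as well. It has been open what the best labeling achieves on a given KG and how large the network must then be. We answer both questions, up to a polynomial, for every KG and every finite disjunction of connected rule structures. The network is required to stay correct when triplets are missing. The answer is a combinatorial quantity, the *anchor number*, which counts the constants that each entity has to know. It is polynomially equivalent to the least product of depth, message dimension and precision. The polynomial depends only on the rule, with no factor involving the size of the graph. The lower bound allows arbitrary identifiers, learned embeddings and random features. Consequently, any successful network can be replaced by polynomially many tree-shaped formulas over labeled triplets. We also compute a near-optimal labeling in polynomial time, and show that a subgraph-closed class of graphs admits subpolynomial networks for all rules exactly when it is nowhere dense.

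## 1 Introduction

A knowledge graph stores facts as triplets $(u,R,v)$, and KG reasoning answers queries $(h,R,?)$ from the observed facts. NBFNet (Zhu et al., 2021) and RED-GNN (Zhang & Yao, 2022) mark the query entity $h$, pass messages, and score each candidate by its final representation.

Qiu et al. (2024) call these models QL-GNNs and relate them to graded modal logic (CML) with a constant for $h$. That logic describes tree-shaped rules. It misses their example
$$U(\mathsf h,x):=\exists c,y,y'\;R_1(\mathsf h,c)\wedge R_2(c,y)\wedge R_4(y,x)\wedge R_3(c,y')\wedge R_5(y',x),$$
in which two paths must start at the same entity $c$. They observe that naming $c$ by a constant turns the structure into a CML formula. Their EL-GNN therefore gives unique labels to entities of large out-degree.

Each choice of $c$ gives a different formula, however, and they suggest that learning all these formulas together may need a larger network. They leave network capacity, general labeling tricks and incomplete graphs for future work. These issues combine into one question: *given a rule and a KG, how large a network is needed under the best possible labeling?*

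Existing theory does not settle this. Universality theorems let the network grow with the graph (Abboud et al., 2021). Width lower bounds use specially constructed graphs (Loukas, 2020), and recent work on identifiers and random features concerns uniform expressivity over whole graph classes (Soeteman et al., 2026; Nerem et al., 2026). Our contributions are as follows.

- We determine the required network size, up to a polynomial, for every rule, KG and query entity (Theorem 3.3). The main step is a lower bound that holds on each individual KG.
- We prove a converse to the idea behind EL-GNN. Using labels to rewrite a rule into CML is polynomially optimal among all ways of learning it (Corollary 3.4).
- We give a polynomial-time labeling algorithm that attains this bound. Its network has no entity-specific parameters and has constant size on every class of bounded expansion (Section 4 and Corollary 3.6).

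## 2 A common framework for labeling tricks

Fix a finite KG $G$ and a query entity $h$. Self-loops are allowed and can encode entity properties. A *subgraph* $G'\subseteq G$ has the same entities and a subset of the triplets.

A **labeled GNN** for $(G,h)$ assigns an initial representation $\mathbf e_v^{(0)}$ to every entity. On input $G'\subseteq G$ it computes, for $l=1,\dots,L$,
$$\mathbf e_v^{(l)}=\mathrm{COM}_v^{(l)}\Big(\mathbf e_v^{(l-1)},\ \sum M_v^{(l)},\ \max M_v^{(l)}\Big),\qquad M_v^{(l)}=\{\!\{\mathrm{MSG}_f^{(l)}(\mathbf e_u^{(l-1)},\mathbf e_v^{(l-1)})\}\!\}_f .\tag{1}$$
Here $f=(u,R,v)$ ranges over the triplets of $G'$ and their inverses that end at $v$. Sum and maximum are taken coordinatewise. A function of $\mathbf e_t^{(L)}$ accepts or rejects the candidate $t$.

Messages are fixed-point vectors. After scaling, they lie in $\{-2^p,\dots,2^p\}^d$. We take $L,d,p\ge1$ and call $Ldp$ the **budget** of the network.

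Nothing else is restricted. Representations may have unlimited size, and the functions may differ between entities and between triplets. The initial representations and the functions may depend arbitrarily on $G$, $h$, the target rule and a random seed. They may not depend on $G'$, since labels chosen from both $G'$ and $h$ could simply store the answers.

Mean, minimum and attention-weighted aggregation of fixed-point values fit (1) with constant overhead. So the framework covers fixed-point NBFNet and RED-GNN, together with any entity embeddings, identifiers or random features. It also covers EL-GNN, because one extra layer computes the observed out-degrees.

## 3 Expressivity of labeled GNNs

### 3.1 Rules and their witnesses

A *rule structure* is an existentially quantified, nonempty conjunction of atoms $R(y,z)$ whose arguments are variables or the constant $\mathsf h$. Its only free variable is $x$, and its atoms form a connected graph containing $x$. Relations may repeat. A **rule** $Q(\mathsf h,x)$ is a finite disjunction of rule structures.

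Throughout, $q$ is the largest number of atoms in a disjunct and $r=q+1$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $Q$ unless stated otherwise. An entity $t$ is an *answer* in $G'$ if $G'\models Q(h,t)$.

**Definition 3.1.** A labeled GNN *learns* $Q$ on $(G,h)$ if, for every $G'\subseteq G$ and every entity $t$, it decides with probability at least $2/3$ whether $t$ is an answer in $G'$. Let $s(Q,G,h)$ be the least budget of such a network.

As in Qiu et al. (2024), "learns" refers to what a network can represent.

A **witness** is a pair $(S,t)$, where $S$ is an inclusion-minimal set of triplets of $G$ in which $t$ is an answer. It is connected, contains $t$, and has at most $q$ triplets and $r$ entities. The answers in $G'$ are exactly the entities that have a witness inside $G'$.

### 3.2 How much width does a rule need?

#### 3.2.1 The anchor number

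Message passing checks trees. To check a cycle, it must also know that two nodes of a tree stand for the same entity. This can be verified edge by edge if every node between them knows that entity by name.

A *list system* $Z$ gives each entity $v$ a set $Z(v)\supseteq\{v,h\}$ of entities, called its *anchors*. Its *size* is $\max_v|Z(v)|$.

**Definition 3.2 (Anchor number).** Let $(S,t)$ be a witness. Let $T$ be a rooted tree with at most $q$ edges, each carrying a direction and a relation. Let $g:T\to S$ be a homomorphism sending the root to $t$.

Two nodes of $T$ are *tied* if they have the same image $u$, and $u\in Z(g(w))$ for every node $w$ on the path between them. This is an equivalence relation. In the quotient of $T$ by it, interpret $\mathsf h$ as the class of nodes sent to $h$, or as a new isolated entity if there are none.

The system $Z$ *resolves* $(S,t)$ if, for some such $(T,g)$, the quotient satisfies $Q$ at the root. The **anchor number** $\lambda(Q,G,h)$ is the least size of a list system that resolves every witness.

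**Theorem 3.3 (Budget of a rule).** For every rule $Q$ there is a constant $C$ such that, for every KG $G$ and entity $h$,
$$\lambda(Q,G,h)\le\big(2s(Q,G,h)\big)^{C}\qquad\text{and}\qquad s(Q,G,h)\le C\,\lambda(Q,G,h)^{r^2}.$$

The second inequality is Proposition 4.1 below. The first is proved in Appendix B. Combining them gives the following normal form.

**Corollary 3.4 (Rewriting into CML is optimal).** Suppose a labeled GNN of budget $s$ learns $Q$ on $(G,h)$. Then the triplets of $G$ can be labeled so that, on all subgraphs of $G$, the rule $Q$ is equivalent to a disjunction of $(2s)^{O(1)}$ tree-shaped CML formulas over the labeled relations and their inverses. Each formula has at most $q$ edges. A deterministic QL-GNN with $q$ layers and $(2s)^{O(1)}$ Boolean coordinates evaluates the disjunction.

*Remark.* A message of $s$ bits can name any of $2^s$ entities, so identifiers or hashing might be expected to save an exponential factor. The corollary shows that identifiers, randomness, depth and precision together save at most a polynomial.

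#### 3.2.2 Examples

Suppose every cycle of a rule structure passes through $\mathsf h$. Splitting $\mathsf h$ into copies then gives a tree, and the lists $\{v,h\}$ resolve every witness. So $\lambda\le2$ on every KG. This covers the rules $C_3$, $I_1$ and $T$ of Qiu et al. (2024).

For $U$, the budget depends on the graph. Given a bipartite graph $F$ with sides $A$ and $B$, define $G_F$ as follows. Include $(h,R_1,c)$ for every $c\in A$. For every edge $ct$ of $F$, add new entities $y,y'$ and the triplets $(c,R_2,y)$, $(y,R_4,t)$, $(c,R_3,y')$, $(y',R_5,t)$.

**Proposition 3.5.** Let $D$ be the largest ratio of edges to vertices in a subgraph of $F$. Then $s(U,G_F,h)=O(1+D)$. If $D\ge2$, then $s(U,G_F,h)=\Omega(D/\log^2D)$.

We can also identify the graph classes on which all rules are cheap. Classes of bounded expansion include the planar graphs and all classes of bounded degree or bounded treewidth. Nowhere dense classes are more general.

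**Corollary 3.6.** Let $\mathcal C$ be a class of graphs closed under deleting vertices and edges. Consider KGs with $n$ entities whose underlying simple graph lies in $\mathcal C$. With constants that may also depend on $\mathcal C$:

1. If $\mathcal C$ has bounded expansion, every rule has budget $O(1)$.
2. If $\mathcal C$ is nowhere dense, every rule has budget $n^{o(1)}$.
3. Otherwise, a subdivision of $U$ needs budget $\Omega(\sqrt n/\log^2n)$ on infinitely many of these KGs.

Both statements are proved in Appendix A.

### 3.3 Comparison with EL-GNN

Adding global constants $\mathsf c_1,\dots,\mathsf c_k$ corresponds to putting the same $k$ anchors in every list. Local lists can be much shorter. On $k$ copies of the structure $U$ that share only $h$, naming the branching entities takes $k$ constants, while the anchor number is at most $3$.

Degree does not determine the cost either. If $F$ is a forest, $G_F$ can have arbitrarily many entities of arbitrarily large out-degree, and $U$ still has constant budget. If $F=K_{k,k}$, then $U$ needs budget $\Omega(k/\log^2k)$ for every degree threshold and every choice of embeddings.

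## 4 Anchor labeling based on rule formula transformation

Take a list system of size at most $\ell$. Write each list as $Z_1(v),\dots,Z_\ell(v)$, with $Z_1(v)=v$ and repetitions as padding. The **anchor label** of a triplet $(u,R,v)$ is the Boolean matrix
$$\big(\mathbf 1[Z_i(u)=Z_j(v)]\big)_{i,j\le\ell}.$$

**Proposition 4.1.** For every $Q$ and $\ell$ there is a disjunction $Q_\ell$ of $O(\ell^{r^2})$ tree-shaped CML formulas over anchor-labeled triplets, each with at most $q$ edges, with the following properties.

1. On every KG and for all lists, $Q_\ell$ implies $Q$.
2. If the lists resolve every witness of $G$, then $Q_\ell$ and $Q$ agree on all $G'\subseteq G$.
3. A QL-GNN with $q$ layers and $O(\ell^{r^2})$ Boolean coordinates evaluates $Q_\ell$. It depends only on $Q$ and $\ell$.

It remains to find the lists. For a set $K$ of ordered pairs, let $Z_K(v)=\{v,h\}\cup\{u:(v,u)\in K\}$. For a witness $\omega$, let $\mathcal K(\omega)$ consist of the sets $K$ of pairs of its entities such that $Z_K$ resolves $\omega$. Thus $|\mathcal K(\omega)|\le2^{r^2}$. Enlarging lists only ties more nodes, and rules are preserved by homomorphisms. Hence
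$$Z\text{ resolves }\omega\iff Z\supseteq Z_K\text{ for some }K\in\mathcal K(\omega).\tag{2}$$

> **Algorithm 1: Anchor labeling**
>
> **Require:** rule $Q$, KG $G$, query entity $h$.
> 1. Enumerate the witnesses $\omega$ and the families $\mathcal K(\omega)$.
> 2. Minimize $\max_v\sum_u z_{vu}$ over $y,z\ge0$, subject to $\sum_{K\in\mathcal K(\omega)}y_{\omega K}=1$ for all $\omega$, and $z_{vu}\ge y_{\omega K}$ whenever $(v,u)\in K$.
> 3. Set $Z(v)=\{v,h\}\cup\{u:z_{vu}\ge2^{-r^2}\}$.
> 4. **Return** the anchor labels of $Z$.

**Proposition 4.2.** For fixed $Q$, Algorithm 1 runs in polynomial time. Its lists resolve every witness and have size at most $2^{r^2}\lambda(Q,G,h)+2$.

**Discussion.** By Theorem 3.3, the resulting network is within a polynomial of the best labeled GNN on the same KG. It reads only equalities between list entries, so the same weights work on every KG whose lists have size at most $\ell$. Poorly chosen lists can lose answers but cannot create false ones.

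## 5 Related works

### 5.1 Expressivity of GNNs

Barceló et al. (2020) connect GNNs with graded modal logic. Qiu et al. (2024) and Huang et al. (2023) carry this connection to link prediction. Our upper bound localizes the constants of Qiu et al.

Soeteman et al. (2026) study the invariant queries expressible with unique identifiers. Nerem et al. (2026) reduce random features to finitely many colors for Lipschitz networks and rule out size-uniform universality. Loukas (2020) derives depth–width lower bounds from distributed computing. Simulating a network across a cut to solve set disjointness is standard in that area (Drucker et al., 2014), and we use it in Lemma A.3. The new part of our lower bound is finding a suitable cut inside *any* KG of large anchor number, for *any* rule.

### 5.2 Rule evaluation on structured data

Evaluating acyclic rules along a tree goes back to Yannakakis (1981). Functional dependencies can make cyclic rules tractable (Carmeli & Kröll, 2020). Splitting the data into parts with better degree bounds is used by Marx (2013), and by Deeds & Merkl (2025), whose partition constraints are close in spirit to anchor lists. A recent preprint (arXiv:2612.07381) gives running-time lower bounds and dichotomies under such constraints. These works bound running time over classes of databases, whereas we bound message size on a single one.

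Fixing a graph and varying the input on it follows the notion of universal optimality in distributed computing (Haeupler et al., 2021). Blin et al. (2024) evaluate local first-order formulas on classes of bounded expansion, using $O(\log n)$ rounds of $O(\log n)$-bit messages and no preprocessing. Parts 1 and 2 of Corollary 3.6 are a direct application of the same sparsity theory.

## 6 Conclusion

The anchor number determines, up to a polynomial, the budget needed to learn a rule on a KG with missing triplets. Whenever a small network exists, one can be built by giving each entity a few local constants and evaluating tree-shaped formulas. Limitations are discussed in Appendix C.

## Appendix A: Rule analysis

### A.1 Unfolding a witness

Let $P$ be a connected set of triplets whose entities are linearly ordered by $\prec$. Start with one isolated edge for each triplet, and call its two ends *copies* of the corresponding entities. Process the entities in increasing order. To process $i$, choose one copy of $i$ in every current component that contains one, and merge the chosen copies.

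The result is the **unfolding** of $P$. The construction resembles the spanning-tree construction of join trees (Bernstein & Goodman, 1981).

**Lemma A.1.** At every stage, the graph is a forest and copies of unprocessed entities are leaves. Its components, viewed as sets of triplets, are the classes generated by sharing a processed entity. The final graph is a tree. On the path between two copies of $a$, every node is a copy of an entity $\preceq a$.

*Proof.* Each step merges nodes from distinct components. So it creates no cycle and changes no existing path. It joins exactly the components containing a copy of $i$, and it leaves other nodes unchanged. This proves the first two claims, and connectivity of $P$ gives the third. Once $a$ is processed, its copies lie in one component. Inner nodes of a path in that component are not leaves, so their entities have been processed. ∎

Identifying all copies of each entity recovers $P$. Hence a witness is resolved whenever all copies of each entity are tied in an unfolding of it. In particular, $\mathcal K(\omega)$ is never empty.

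### A.2 Proofs of Propositions 4.1 and 4.2

*Proof of Proposition 4.1.* A *pattern* consists of:

- a rooted tree $T$ with at most $q$ edges over the relations of $Q$;
- a partition of its nodes, with at most one class designated as $\mathsf h$, whose quotient satisfies $Q$ at the root;
- for each class $J$, an index $\iota(J,w)\le\ell$ for each node $w$ of the subtree $T_J$ spanned by $J$, with $\iota(J,w)=1$ for $w\in J$.

There are $O(\ell^{r^2})$ patterns. The formula of a pattern asks for a homomorphism $g$ from $T$ that sends the root to $x$, sends the designated class to $h$, and satisfies
$$Z_{\iota(J,w)}(g(w))=Z_{\iota(J,w')}(g(w'))\quad\text{for every class $J$ and edge $ww'$ of $T_J$.}$$
Each equation tests one bit of an anchor label, so this is a tree-shaped CML formula. Let $Q_\ell$ be the disjunction over all patterns.

For (1), the equations make $Z_{\iota(J,w)}(g(w))$ constant on $T_J$. On $J$ this value is $g(w)$. So $g$ factors through the quotient, and $Q$ holds at $x$.

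For (2), take a witness inside $G'$ and a pair $(T,g)$ that resolves it. Partition $T$ into classes of tied nodes. The image of each class $J$ belongs to $Z(g(w))$ for all $w\in T_J$, which supplies the indices.

For (3), use one coordinate for each node $w$ of each pattern. At entity $v$, it records whether the subtree below $w$ has been matched with $w\mapsto v$. A message copies this bit if the triplet has the relation, direction and label required by the edge from $w$ to its parent. Maximum aggregation implements $\exists$. The update takes the conjunction over the children, together with the test $v=h$ where required. After $q$ layers all bits are correct, and the output is the disjunction of the root bits. ∎

*Proof of Proposition 4.2.* There are polynomially many witnesses, and each $\mathcal K(\omega)$ is found by a search of constant size. Step 2 is a linear program. By (2), an optimal list system gives a feasible $0/1$ solution, so the optimum is at most $\lambda$. This bounds the size of the rounded lists. Every $\omega$ has some $K$ with $y_{\omega K}\ge2^{-r^2}$, and then $Z\supseteq Z_K$. ∎

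### A.3 Bottlenecks

**Definition A.2.** An *$(m,N)$-bottleneck* in $G$ consists of disjoint sets of triplets $E_A,E_B$, distinct triplets $e_1,\dots,e_m\in E_A$ and $e'_1,\dots,e'_m\in E_B$, and entities $t_1,\dots,t_m$ that need not be distinct. For $\alpha,\beta\subseteq[m]$, obtain $G(\alpha,\beta)$ from $E_A\cup E_B$ by deleting $e_i$ for $i\notin\alpha$ and $e'_i$ for $i\notin\beta$. We require:

1. At most $N$ entities are incident with both $E_A$ and $E_B$, and $|E_A|+|E_B|\le2qm$.
2. One of the two sets is incident with every $t_i$.
3. If $i\in\alpha\cap\beta$, then $t_i$ is an answer in $G(\alpha,\beta)$.
4. If $\alpha\cap\beta=\emptyset$, then no $t_i$ is an answer in $G(\alpha,\beta)$.

**Lemma A.3.** If $G$ has an $(m,N)$-bottleneck with $D=m/N\ge2$, then $s(Q,G,h)=\Omega(D/\log^2D)$.

*Proof.* A public-coin protocol that decides whether two subsets of $[m]$ intersect, with error at most $1/3$, needs $\Omega(m)$ bits (Kalyanasundaram & Schnitger, 1992; Razborov, 1992). We build such a protocol from a network of budget $s$.

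Alice holds $\alpha$ and tracks the entities incident with $E_A$. Bob holds $\beta$ and tracks those incident with $E_B$. They simulate the network on $G(\alpha,\beta)$ with a public seed. In each layer they exchange their partial sums and maxima at the shared entities. An entity of degree $\Delta$ in $E_A\cup E_B$ costs $O(d(p+\log(\Delta+2)))$ bits per layer. The degrees sum to at most $4qm$, so by concavity one run costs $O(sN\log D)$ bits.

By symmetry, assume that Bob tracks every $t_i$. Taking majorities over $O(\log D)$ independent runs reduces the error at each $t_i$ to at most $1/(10D)$. Bob flags each $i\in\beta$ for which $t_i$ is accepted. If more than $N$ indices are flagged, he declares an intersection. Otherwise he sends the flagged set in $O(N\log D)$ bits, and Alice reports whether it meets $\alpha$.

An element of $\alpha\cap\beta$ is flagged with probability at least $19/20$, and the output is then correct. On disjoint inputs, the expected number of flags is at most $N/10$, so the error is at most $1/10$. Hence $sN\log^2D=\Omega(m)$. ∎

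*Proof of Proposition 3.5.* For the lower bound, restrict $F$ to a densest subgraph. Put the $R_1,R_2,R_4$ triplets in $E_A$ and the $R_3,R_5$ triplets in $E_B$. For the $i$-th edge $ct$, let $e_i$ and $e_i'$ be its $R_4$ and $R_5$ triplets, and let $t_i=t$. Only vertices of $F$ are shared, so this is a bottleneck with ratio $D$.

For the upper bound, orient $F$ with out-degrees at most $\lceil D\rceil$ (Hakimi, 1965), and number the edges leaving each vertex. Label the four triplets of an edge by its number and the side it leaves. For each label $(B,i)$, split $c$ in $U$ into two variables and require this label on the $R_4$ and $R_5$ atoms. For each label $(A,i)$, split $x$ and require this label on the $R_2$ and $R_3$ atoms. In both cases the two paths must come from the same edge of $F$. So these $2\lceil D\rceil$ tree formulas together are equivalent to $U$, and they are evaluated as in Proposition 4.1. ∎

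*Proof of Corollary 3.6.* Given a vertex order, say that $v$ *weakly $q$-reaches* $u$ if some path from $v$ to $u$ of length at most $q$ has $u$ as its largest vertex. Let $\mathrm{wcol}_q$ be the minimum, over all orders, of the largest number of vertices weakly $q$-reached from one vertex. It is bounded on classes of bounded expansion (Zhu, 2009) and is $n^{o(1)}$ on nowhere dense classes (Nešetřil & Ossona de Mendez, 2011).

Take an optimal order, and let $Z(v)$ consist of $h$ and the entities that $v$ weakly $q$-reaches. By Lemma A.1, all copies of each entity are tied in the unfolding of any witness. So $\lambda\le\mathrm{wcol}_q+1$, and Proposition 4.1 gives parts 1 and 2.

A subgraph-closed class that is not nowhere dense contains, for some fixed $j$, the $j$-subdivision of every graph (Nešetřil & Ossona de Mendez, 2011). Subdivide both $U$ and $G_{K_{k,k}}$, replacing each relation by a chain of $j+1$ new relations. The bottleneck above survives with ratio $k/2$, and $n=\Theta(k^2)$. ∎

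## Appendix B: Proof of Theorem 3.3

Write $s=s(Q,G,h)$. We resolve the witnesses from the largest to the smallest.

**Proposition B.1.** Let $1\le n\le r$. Suppose a list system $Z$ of size at most $z$ resolves all witnesses with more than $n$ entities. Then a list system of size $(2sz)^{O(1)}$ resolves all witnesses with exactly $n$ entities.

Start with the lists $\{v,h\}$ and apply the proposition for $n=r,\dots,1$, each time adding the new lists to the old ones. This gives $\lambda\le(2s)^{O(1)}$, as required.

The rest of this appendix proves Proposition B.1. If short lists do not exist, we obtain a distribution on witnesses in which each position either determines another position or says very little about it. We then sample a bottleneck from this distribution. Fix
$$k=\lceil C_0s^4\rceil,\qquad\theta=k^{-3r},\qquad\varepsilon=\frac{\theta^2}{4r^2z},\qquad\delta=\frac{\varepsilon^{r^2}}{2C_1},$$
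where $C_0$ and $C_1$ are sufficiently large constants. Then $1/\delta=(2sz)^{O(1)}$.

### B.1 A hard distribution on witnesses

**Lemma B.2.** Let $\mathcal W$ be a set of witnesses. Either a list system of size $O(1/\delta)$ resolves all of $\mathcal W$, or there is a distribution on $\mathcal W$ under which every list system of size at most $r+1$ resolves a random witness with probability at most $\delta$.

*Proof.* Suppose $\mathcal W\neq\emptyset$ and the second alternative fails. By the minimax theorem, some random list system $Y$ of size at most $r+1$ resolves each fixed $\omega\in\mathcal W$ with probability greater than $\delta$. By (2), some $K\in\mathcal K(\omega)$ satisfies $\Pr[Y\supseteq Z_K]\ge\delta2^{-r^2}$. Therefore the lists $\{u:\Pr[u\in Y(v)]\ge\delta2^{-r^2}\}$ resolve every $\omega$. Their size is at most $(r+1)2^{r^2}/\delta$. ∎

Apply the lemma to the witnesses with $n$ entities. The first alternative proves Proposition B.1. We assume the second, with distribution $\mu_0$, and derive a contradiction.

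**Fixing the shape.** Number the entities of each witness by the *positions* $1,\dots,n$. Its *shape* records its triplets on these positions, the position $x$ of its answer, and the position of $h$ if there is one. There are $O(1)$ shapes.

Color the entities of $G$ independently and uniformly with colors $1,\dots,n$. A given witness has color $i$ at position $i$, for all $i$, with probability $n^{-n}$. So for some coloring and some shape $P$, the correctly colored witnesses of shape $P$ have mass at least $1/C_1$. Condition on this event.

Witnesses are now tuples $X=(X_1,\dots,X_n)$, and each entity occurs in at most one position.

**Fixing the dependencies.** Write $i\to j$ if $X_i$ determines $X_j$ on the support of the current distribution. This relation is reflexive and transitive.

While there are positions $i\not\to j$ and a function $f$ with $\Pr[X_j=f(X_i)]>\varepsilon$, condition on that event. Each step adds a pair to $\to$, so there are at most $r^2$ steps. Call the final distribution $\mu$. From now on, $\to$ refers to $\mu$. The support of $\mu$ has $\mu_0$-mass at least $2\delta$, and
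$$i\not\to j\quad\Longrightarrow\quad\sum_v\max_u\ \mu(X_i=v,\,X_j=u)\le\varepsilon.\tag{3}$$

**Lemma B.3.** The lists $i\mapsto\{j:i\to j\}$ do not resolve $(P,x)$.

*Proof.* Give each entity $X_i$ occurring in the support the list $\{X_j:i\to j\}\cup\{h\}$, which is well defined. Give every other entity $v$ the list $\{v,h\}$. These lists have size at most $r+1$. If the lemma failed, they would resolve every witness in the support of $\mu$. That set has $\mu_0$-mass greater than $\delta$, contrary to the choice of $\mu_0$. ∎

Let $\mu_i(X)$ be the mass of the tuples that agree with $X$ at position $i$. Let $\mu_{ij}(X)$ be the mass of those that agree with it at both $i$ and $j$. Call a tuple $X$ in the support **good** if, for all $i\not\to j$,
$$\mu_{ij}(X)\le\theta^2\mu_i(X)\qquad\text{and}\qquad X_j\notin Z(X_i).\tag{4}$$
By (3), $\mathbb E[\mu_{ij}/\mu_i]\le\varepsilon$ and $\Pr[X_j\in Z(X_i)]\le z\varepsilon$. Markov's inequality and a union bound show that the good tuples have mass at least $1/2$.

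If $i\to j$, then $\mu_{ij}=\mu_i$. Hence, for good $X$,
$$i\to j\ \text{ and }\ j\not\to i\quad\Longrightarrow\quad\mu_i(X)\le\theta^2\mu_j(X).\tag{5}$$

### B.2 Excluding witnesses of other shapes

Let $G_1$ be the union of the triplets of the good tuples. Sending each entity to its position is a homomorphism $\mathrm{pos}:G_1\to P$. A *realization* of $P$ is a homomorphism $\Phi:P\to G_1$ with $\mathrm{pos}(\Phi(i))=i$ for all $i$. It may combine triplets from different tuples.

The next lemma handles repeated relations and multiple disjuncts.

**Lemma B.4.** Let $G'\subseteq G_1$, and let $t$ be an entity at position $x$. Then $t$ is an answer in $G'$ if and only if $G'$ contains a realization of $P$ with $\Phi(x)=t$.

*Proof.* A realization sends the position of $h$, if there is one, to $h$. So it makes $t$ an answer.

Conversely, let $(S,t)$ be a witness in $G'$. Then $\mathrm{pos}(S)\subseteq P$ satisfies $Q$ at $x$. By minimality of $P$, we have $\mathrm{pos}(S)=P$. Thus $S$ has at least $n$ entities. If it has exactly $n$, the inverse of $\mathrm{pos}$ is the desired realization.

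Suppose it has more. Then $Z$ resolves it by some $(T,g)$. Let $w_0,\dots,w_l$ be the path between two tied nodes with image $u$, and let $j=\mathrm{pos}(u)$. We claim that, for each $i$, we have $\mathrm{pos}(g(w_i))\to j$ and every tuple containing $g(w_i)$ has $u$ at position $j$.

This holds for $i=0$. For the next step, the image of the edge $w_iw_{i+1}$ lies in a good tuple $X$, and $X_j=u$ by induction. Since $u\in Z(g(w_{i+1}))$, condition (4) forces $\mathrm{pos}(g(w_{i+1}))\to j$. The claim follows.

So nodes tied for $(T,g)$ are also tied for $(T,\mathrm{pos}\circ g)$ under the lists of Lemma B.3. The second quotient is a homomorphic image of the first and therefore satisfies $Q$ at the root. This contradicts Lemma B.3. ∎

### B.3 The critical position

Call positions $i$ and $j$ *equivalent* if $i\to j$ and $j\to i$. Equivalent positions have $\mu_i=\mu_j$. For each good $X$, sort the positions by nondecreasing $\mu_i(X)$, keeping equivalent positions consecutive. Some order $\prec$ arises for good tuples of total mass at least $1/(2\,r!)$.

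Let $T$ be the unfolding of $P$ in this order, rooted at a copy of $x$. By Lemma B.3, some two copies of a position are not tied. So there are positions $a,b$ and a path $\Pi$ between two copies of $a$ that contains a copy of $b$, with $b\not\to a$. **Choose $(a,b,\Pi)$ with $b$ as large as possible under $\prec$.** By Lemma A.1, $b\prec a$.

Call a position **heavy** if it comes after the equivalence class of $b$, and **light** otherwise. The same words apply to copies and entities of that position. Then $a$ is heavy, and the choice of $b$ gives:
$$\text{if a heavy position $i$ has a copy on the path between two copies of $j$, then } i\to j.\tag{6}$$

### B.4 Sampling a family of witnesses

**Lemma B.5.** There is a nonempty family $\mathcal F$ of good tuples with the following properties. Let $H$ be the number of its heavy entities, and let $N$ be the number of its entities at positions $\succeq b$.

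1. The pair $(X_a,X_b)$ determines $X$ on $\mathcal F$.
2. Tuples of $\mathcal F$ that share a light entity have the same $b$-value.
3. Each $b$-value occurs in at most $20k$ tuples of $\mathcal F$.
4. $|\mathcal F|-20kH\ge\sqrt k\,N$.

*Proof.* For a good tuple $X$ with order $\prec$, call a heavy position $j$ *near* if $\mu_j(X)\le\mu_b(X)/\theta$, and *far* otherwise. Choose a set $\mathcal G$ of such tuples that all have the same near positions, with mass $\gamma\ge1/(2^{r+1}r!)$.

No light position is equivalent to a heavy one. So (5) gives, for $X\in\mathcal G$,
$$i\text{ light},\ j\text{ near},\ i\to j\quad\Longrightarrow\quad\mu_i(X)\le\theta\,\mu_b(X).\tag{7}$$
In particular, $b$ determines no near position.

*The experiment.* Let $\nu\le r-1$ be the number of near positions, and put $\pi=k^{-2-3\nu}\ge\theta$. Make the following choices independently.

- Mark each entity at position $b$ with probability $k^{-2}$.
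- Mark each entity at a near position with probability $k^{-3}$.
- Mark each $X\in\mathcal G$ with probability $c(X)=\mu(X)/(k\pi\mu_b(X))$.
- Draw $\tau$ uniformly from $[0,1]$.

We have $c(X)\le1$ because $\mu(X)\le\mu_{ab}(X)\le\theta^2\mu_b(X)$.

Select $X$ if it is marked, its entities at $b$ and at all near positions are marked, and $\tau\le\mu_b(X)$. Then
$$\Pr[X\text{ is selected}]=\mu(X)/k.$$

*Collisions.* Condition on the selection of $X$. Another tuple $Y\in\mathcal G$ is then selected with probability at most $c(Y)$ times the marking probabilities of those of its entities, at $b$ and the near positions, that it does not share with $X$.

If $i\preceq b$ and $Y_i=X_i$, then $\mu_b(Y)\ge\mu_i(Y)=\mu_i(X)$. So, whenever $i\preceq b$ and $i\not\to j$,
$$\sum_{Y\in\mathcal G:\ Y_i=X_i,\ Y_j=X_j}c(Y)\le\frac{\mu_{ij}(X)}{k\pi\mu_i(X)}\le\frac1k.\tag{8}$$
We bound the expected number of other selected tuples in three situations.

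(i) They agree with $X$ at both $a$ and $b$. The expectation is at most $1/k$ by (8).

(ii) They agree with $X$ at $b$. Those that also agree at a near position contribute at most $r/k$ by (8). The rest contribute at most $\sum c(Y)\pi k^2\le k$. The total is at most $2k$.

(iii) They agree with $X$ at a fixed light position $i$ with $i\not\to b$. Such a position satisfies $i\prec b$. If $i$ determines a near position, applying (7) to $Y$ bounds the expectation by $\theta/(k\pi)\le1/k$. Otherwise, those that also agree at $b$ or at a near position contribute at most $r/k$ by (8), and the rest contribute at most $\sum c(Y)\pi\le1/k$.

Discard a selected tuple if it has a collision of type (i) or (iii), or at least $20k$ collisions of type (ii). Given its selection, this has probability at most
$$\frac1k+\frac{r(r+1)}k+\frac1{10}\le\frac12.$$
The remaining family $\mathcal F$ satisfies properties 1–3, and $\mathbb E|\mathcal F|\ge\gamma/(2k)$.

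*Counting entities.* Let $v$ be an entity at position $j$, and put $w=\mu(X_j=v)$. If $j=b$ or $j$ is near, $v$ occurs in $\mathcal F$ only if it is marked and $\tau\le w$. If $j$ is far, it occurs only if $\tau\le\theta w$.

The masses $w$ at each position sum to $1$. So the expected number of entities used is at most $k^{-2}$ at position $b$, and at most $k^{-3}$ at each heavy position. A position equivalent to $b$ uses as many entities as $b$ does. Hence $\mathbb EH\le rk^{-3}$ and $\mathbb EN\le rk^{-2}$, and
$$\mathbb E\big[\,|\mathcal F|-20kH-\sqrt kN\,\big]\ge\frac\gamma{2k}-\frac{20r}{k^2}-\frac r{k^{3/2}}>0$$
when $C_0$ is large. Any outcome with a positive value proves the lemma. ∎

### B.5 Building the bottleneck

**Spare and active tuples.** Go through the heavy entities $v$ of $\mathcal F$ one at a time. If some tuple of $\mathcal F$ containing $v$ has an unreserved $b$-value, choose one as the *spare* of $v$ and reserve its $b$-value. At the end, call a tuple of $\mathcal F$ *active* if its $b$-value is unreserved.

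By Lemma B.5, the number $m$ of active tuples satisfies
$$m\ge|\mathcal F|-20kH\ge\sqrt k\,N.$$
Every heavy entity of an active tuple has a spare, since that tuple was available when the entity was considered. Distinct spares have distinct $b$-values, so they share no light entity.

**Two distinguished edges.** Consider the stage of the unfolding at which exactly the light positions have been processed. Let $I$ be the component containing the copies of $b$, viewed as a subtree of $T$.

By Lemma A.1, the heavy nodes of $I$ are leaves of $I$. Later steps merge only heavy copies, so all edges of $T$ at a light node of $I$ belong to $I$. The rest of $T$ therefore consists of *branches*, one attached at each heavy node of $I$ and possibly trivial.

The path $\Pi$ has heavy ends. So $\Pi\cap I$ is a path with heavy ends and light inner nodes, one of which is a copy of $b$. Let $e\neq e'$ be its first and last edges. Each has one light end and one heavy end, and the heavy end determines $a$ by (6). By Lemma B.5(1)–(2), distinct active tuples have distinct triplets over $e$, and likewise over $e'$.

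**The graph.** Edges of $T$ correspond bijectively to triplets of $P$. Over each edge of $I$, take the triplets of the active tuples. Over each other edge, take the triplets of the spares. This gives at most $q(m+H)\le2qm$ triplets, all in $G_1$. For active $X$, let $e_X$ and $e'_X$ be its triplets over $e$ and $e'$.

**The cut.** Let $\mathcal A$ be the component containing $e$ just before $b$ is processed. It does not contain $e'$: the path from $e$ to $e'$ has a copy of $b$ as an inner node, while all copies of $b$ are leaves at that stage.

Let $E_A$ consist of the chosen triplets over $\mathcal A$, and let $E_B$ consist of the others. By Lemma A.1, the triplets at a position $\prec b$ lie either all inside $\mathcal A$ or all outside it. So at most $N$ entities are shared. This is condition 1 of Definition A.2, with the active tuples as index set.

**An intersection gives an answer.** Let $X$ be active. Map $I$ into the graph using $X$. Map the branch at a heavy node of position $i$ using the spare $Y$ of $X_i$.

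We check that all copies of each position $j$ get the same image. This is clear if they lie in a single branch. Otherwise, take a copy in a branch attached at position $i$. Its path to a copy outside that branch passes through the attachment node. By (6), $i\to j$, so $Y_j=X_j$. Thus every copy of $j$ is sent to $X_j$.

The map therefore defines a realization of $P$. Among the deletable triplets, it uses only $e_X$ and $e'_X$. Let $t_X$ be its entity at position $x$. By Lemma B.4, $t_X$ is an answer whenever $X\in\alpha\cap\beta$, which is condition 3. For condition 2, fix a triplet of $P$ at $x$. The side that owns it is incident with every $t_X$.

**An answer gives an intersection.** Suppose some entity at position $x$ is an answer in $G(\alpha,\beta)$. By Lemma B.4, this graph contains a realization $\Phi$. It uses $e_X$ for some $X\in\alpha$ and $e'_{X'}$ for some $X'\in\beta$.

For each edge of $\Pi$, choose a tuple that supplied its image under $\Phi$. This is an active tuple for edges in $I$ and a spare for the other edges.

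Between $e$ and $e'$, consecutive tuples share a light entity. By Lemma B.5(2), $X_b=X'_b$.

Now follow $\Pi$ outward from $e$ to its end. Two consecutive tuples that meet at a heavy node have the same $a$-value by (6). Two that meet at a light node are both spares, so they are equal. The last tuple has $a$-value $\Phi(a)$, because $\Pi$ ends at a copy of $a$. Hence $X_a=\Phi(a)$. The same argument from $e'$ gives $X'_a=\Phi(a)$.

By Lemma B.5(1), $X=X'$. So $\alpha\cap\beta\ne\emptyset$, which is condition 4.

**Conclusion.** We have an $(m,N)$-bottleneck with $D=m/N\ge\sqrt k$. Lemma A.3 gives
$$s\ge c\,\frac{D}{\log^2D}\ge c'\sqrt D\ge c'k^{1/4}\ge c'C_0^{1/4}s,$$
where $c,c'>0$ depend only on $q$. This is a contradiction when $C_0$ is large. Proposition B.1 follows, and with it Theorem 3.3. ∎

## Appendix C: Limitations

The exponent $C$ given by the proof is large, of order $r^{O(r)}$, and we have not determined the best one. The lower bound concerns fixed-point messages combined by sums and maxima. It does not cover exact real-valued messages, or aggregators that inspect every incoming message separately. The upper bound uses inverse triplets and labels on triplets, and those labels are computed from a graph containing the observed one. Rules with negation, inequality or counting are not treated. Finally, the results concern representation, and they do not show that gradient descent finds these networks.
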